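# Full street three player Kuhn poker without a dead card

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Nash equilibria of four card, full street, three player Kuhn poker for every pot size $P>2$, with all four cards live. We remove only three dominated replies to a bet: folding A, calling with J and overcalling with Q. Up to the replies to bets that are never made, the equilibria form five families, and we find the exact range of $P$ on which each exists. Three families are given in closed form. The other two are given by finite lists of formulae, subject to explicit inequalities and one scalar equation. The equilibrium profits are unique on four open intervals of pot sizes, and take a continuum of values for every other $P>2$. The proofs do not use a computer.

## 1 Introduction

Billingham [2] found all equilibria of a simplified form of three player Kuhn poker, for every pot size $P\ge2$, by checking 4374 cases with computer algebra. In that game the holder of J may neither bet nor call. This leaves one bluffing card and one bluff-catching card, and it removes any reason to overcall with K. The game with a live J was left unsolved.

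Several partial results are known for it. Szafron, Gibson and Sturtevant [5] constructed a family of equilibria for $P=3$. Billingham [1] solved the one-third street game, in which only the last player may bet. In [3] he followed a branch of solutions of a regularised full street game numerically as $P$ varies, without determining whether other equilibria exist. Ganzfried [4] computes individual equilibria numerically for $P=3$.

Here we remove the restriction on J and classify the equilibria for all $P>2$, keeping only the standard exclusion of dominated replies (Section 2). Put
$$P_1=\tfrac{5+\sqrt{65}}4\approx3.27,\quad P_2=\tfrac{3+\sqrt{23}}2\approx3.90,\quad P_4=\tfrac{7+\sqrt{97}}4\approx4.21,\quad P_5=\tfrac{5+\sqrt{73}}2\approx6.77,$$
and let $P_3\approx3.94$ be the largest root of $2P^3-7P^2-4P+2$. The five families are distinguished by how the first two players treat A.

| Solution | Player 1 bets A | Player 2 bets A | Exists exactly when |
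|---|---|---|---|
| 1 | never | never | $2<P\le3$ |
| 2 | never | sometimes | $3\le P\le P_1$ |
| 3 | never | always | $3\le P\le P_2$ |
| 4 | sometimes | always | $P_2\le P\le P_4$ |
| 5 | always | always | $P\ge P_3$ |

As in [2], we write equilibrium as a list of sign conditions and then eliminate possibilities. The main tool is the identity (7). It adapts the usual monotonicity argument for two player zero sum games, and has an error term that measures the aces already checked.

Section 2 gives the rules and notation. Section 3 derives the equilibrium solutions and their profits, and Section 4 compares them with the earlier results.

## 2 Three player Kuhn poker

Three players each receive one card from the deck A > K > Q > J and compete for a pot of $P>2$ units. In turn, Players 1, 2 and 3 may check or *open* with a bet of one unit. Once someone opens, the other two call or fold in cyclic order. The best unfolded card takes the pot and all bets.

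As in [3, 5], nobody folds A, calls with J, or overcalls with Q. An *equilibrium* is a Nash equilibrium of the resulting game. It remains a Nash equilibrium if these dominated replies are allowed. We place no restriction on opening.

*Round $i$* consists of Player $i$'s decision whether to open and the replies to her bet. It has nine frequencies:

- $a,k,q,j$ for opening with A, K, Q, J, where $b=q+j$ is the total bluffing frequency;
- $c,\gamma$ for the first responder calling with K, Q;
- $d,\delta$ for the second responder calling with K, Q after a fold;
- $o$ for the second responder overcalling with K.

A numerical subscript on a frequency always denotes the round. A round is *active* if $a+k+b>0$. The *leader* is the first player whose round is active. A player who checks A is *sandbagging*.

Let $F_A,F_K,F_Q,F_J$ be the probabilities that the first responder, holding that card, has not already opened. Define $S_A,S_K,S_Q,S_J$ likewise for the second responder. These *weights* are as follows.

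- In round 1, $F\equiv S\equiv1$.
- In round 2, $F\equiv1$ and $S=(1-a_1,1-k_1,1-q_1,1-j_1)$.
- In round 3, $F=(1-a_1,1-k_1,1-q_1,1-j_1)$ and $S=(1-a_2,1-k_2,1-q_2,1-j_2)$.

The weights are *regular* if $F_K,F_Q,F_J,S_Q,S_J>0$, $F_A\le\min(F_Q,F_J)$ and $S_A\le\min(S_Q,S_J)$.

We write
$$R=P+1,\quad U=R(1-c),\quad V=R(1-d),\quad X=Rq-a,\quad Y=Rj-a,\quad g=\gamma F_QY.$$
When $a=1$ we also write
$$x=Rq,\quad y=Rj,\quad z=x+y,\quad \zeta=z-2=X+Y,$$
$$n_F=xF_J+yF_Q,\qquad n_S=xS_J+yS_Q,\qquad L=zc+yF_Q\gamma .$$
Finally, $u^\pm=\max(\pm u,0)$.

## 3 Equilibrium solutions

### 3.1 The equilibrium conditions

We multiply payoffs by 24, so that each deal counts once. Each formula below is a sum over the six deals in which the player concerned holds the given card.

**Condition 1 (calling).** The gains from calling rather than folding that govern $c,d,o,\gamma,\delta$ are, respectively,
$$\begin{aligned}
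C&=S_JX+S_QY-bS_A,\\
D&=F_JX+(1-\gamma)F_QY,\\
O&=\gamma F_Q(Y+j)-bF_A,\\
\Gamma&=S_K\{Y-(R+1)oj\}-(j+k)S_A-(a+k)S_J,\\
\Delta&=F_K(1-c)Y-(a+k)F_J .
\end{aligned}\tag1$$
Each frequency obeys the *sign rule*: it is 1 if its gain is positive and 0 if its gain is negative. If the responder always opens earlier with the card in question, her calling frequency affects no other player, so we may impose the sign rule there too.

**Condition 2 (bluffing).** Opening with Q and J earns
$$B_Q=F_KS_JU+F_JS_KV-W_Q,\qquad B_J=F_KS_QU(1-\delta)+F_QS_KV(1-\gamma)-W_J,\tag2$$
where
$$\begin{aligned}
W_Q&=F_KS_J+F_JS_K+F_A(S_K+S_J)+S_A(F_K+F_J),\\
W_J&=F_KS_Q+F_QS_K+F_A(S_K+S_Q)+S_A(F_K+F_Q).
\end{aligned}$$
Checking J earns nothing. Checking Q earns $\phi_1=\Delta_2^++\Gamma_3^+$, $\phi_2=\Delta_3^+$ or $\phi_3=0$. So $j$ and $q$ obey the sign rule with gains $B_J$ and $B_Q-\phi$.

**Condition 3 (opening with A).** Put $T=F_QS_J\gamma+F_JS_Q\delta$. The frequency $a$ obeys the sign rule with gain $G-H$. Here the bets won by opening are
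$$G=F_KS_Jc+F_JS_Kd+F_KS_Q\{c+(1-c)\delta\}+F_QS_K\{d+(1-d+o)\gamma\}+T.\tag3$$
The bets won by checking are $H_3=0$ and, with the weights of round 3,
$$\begin{aligned}
H_2&=b_3F_K(1+c_3)+(q_3+k_3)F_J+(j_3+k_3)F_Q(1+\gamma_3),\\
H_1&=2(b_2+k_2)+b_2c_2+(j_2+k_2)\gamma_2+b_3S_K(1+o_3)+(q_3+k_3)S_J+(j_3+k_3)S_Q .
\end{aligned}\tag4$$
If $F\equiv1$ and $S_K=1$, then (2) and (3) give
$$RG\ge(R-2)(2+S_J+S_Q)-4S_A-B_Q-B_J,\tag5$$
with equality when $\gamma=\delta=0$.

**Condition 4 (opening with K).** The choice of $k$ must be optimal. Compare opening with K against checking and then calling any bet. In a deal containing A, opening loses a unit, whereas checking loses it only if someone bets. In the other deals, opening wins an extra unit if Q calls, and checking does so if someone bluffs.

For regular weights, the gain from opening is therefore at most $T-Z$, where
$$Z_1=b_2,\qquad Z_2=2S_A,\qquad Z_3=F_A(S_J+S_Q)+S_A(F_J+F_Q).$$
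For $Z_2$ we used $S_A(2-b_3)+S_Jq_3+S_Qj_3\ge2S_A$. In round 3 the gain is exactly $T-Z_3$.

In rounds 1 and 2, $T=0$ forces $k=0$. Indeed, checking and calling is strictly better if a later player sometimes bluffs in a deal without A, and checking and folding is strictly better otherwise.

Conditions 1–4 say that each player plays each card optimally, so they characterise equilibrium.

### 3.2 Possibilities that can be eliminated

The lemmas concern an arbitrary equilibrium.

**Lemma 1.** *In an active round with regular weights:*

1. *$b>0$ implies $a>0$.*
2. *$\gamma>0$ implies $Y\ge(a+k)S_J>0$ and $O\le0$, while $\delta>0$ implies $UY\ge R(a+k)F_J>0$. In both cases $j>0$.*
3. *If $F\equiv1$, $V>0$ and $b>0$, then $Pb<2a$.*
4. *Let $a=1$. If $c+\gamma>0$ then $z(1-S_A/R)\ge S_J+S_Q$. If $d+\delta>0$ then $z\ge F_J+F_Q$.*

*Proof.* If $a=0<b$, then $C>0$ and $U=0$. A bluff then requires $V>0$, so $D\le0$. Hence $q=0$, $\gamma=1$ and $B_J<0$, a contradiction. This proves part 1, and shows that $a+k>0$.

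Part 2 follows from $\Gamma\ge0$ and $\Delta\ge0$ respectively. Note that $\Gamma\ge0$ forces $o<1$.

In part 3 we have $D\le0$. If $\gamma=0$ this says $Rb\le2a$. If $\gamma>0$, then $0\ge D+O=Pb+\gamma j-2a$.

Part 4 is read off from whichever of $C,\Gamma,D,\Delta$ is nonnegative, using $g\ge0$. ∎

A leader exists, since otherwise $G_3=0$, and then $B_J=2R-6>0$ in round 3. Part 3 of the next lemma is the one-third street solution of [1], scaled by $a$.

**Lemma 2.** *In the leader's round:*

1. *$0<b\le2a/P$ and $k<1$.*
2. *If $R<6$, then $k=0$, $Rb=2a$ and $RG=4(R-3)$.*
3. *If $\phi=0$, then $k=\delta=o=0$ and*
$$\begin{array}{ll}
P<5:& b=\frac{2a}R,\quad c=0,\quad d=\frac{2P-4}R,\quad \gamma=0;\\[1mm]
P=5:& \frac a3\le b\le\frac{2a}5,\quad j\le\frac a3,\quad c=0,\quad d=1,\quad \gamma=0;\\[1mm]
P>5:& b=\frac{2a}P,\quad j\le\frac{(P+7)a}{6R},\quad c=\frac{P-5}R,\quad d=1,\quad q\gamma=0,\quad \gamma\le\frac2{P+4}.
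\end{array}\tag6$$
*Conversely, these values satisfy Conditions 1 and 2 with $\phi=0$, and give $RG=4(R-3)+R\gamma$.*

*Proof.* All weights are 1, so
$$C=Pb-2a,\quad \Gamma=C-Pq-2k-(R+1)oj,\quad B_Q=U+V-6,\quad B_J=B_Q-U\delta-V\gamma.$$
By Condition 4, $k>0$ requires $\gamma+\delta>0$. If $b=0$, Lemma 1 therefore gives $\gamma=\delta=k=0$. Then $C,D<0$ and $B_J>0$, a contradiction. So $b>0$ and $U+V\ge6$.

If $V>0$, Lemma 1(3) gives $C<0$ and $U=R$. If $V=0$, then $U>0$. In either case $C\le0$, so $\gamma>0$ forces $C=V=q=k=o=0$. Thus $k>0$ forces $\delta>0$, and then $k\le Y-a\le Rb-2a\le b<1$.

If $R<6$, then $V>0$. So $c=\gamma=0$, $D=Rb-2a\le0$ and $k=0$. If $D<0$, then $\delta=d=0$ and $B_J>0$, which is impossible as $j<1$. Next, $B_J=0$. This is clear if $j>0$, and if $j=0$ then $0\ge B_J=B_Q\ge0$. Hence $RG=2R(d+\delta)=4(R-3)$.

If $\phi=0$, then $B_J\le B_Q\le0$, so $U+V=6$ and $\delta=k=0$. We have already seen that $o=0$ if $\gamma>0$, and $\gamma=0$ gives $O<0$. For $R\ge6$ we have $V=0$ and $U=6$. The remaining requirements are $C\le0\le D$, $\Delta\le0$, $O\le0$ and $\gamma\Gamma=0$, with $C=0$ if $R>6$. These reduce to (6). ∎

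**Lemma 3.** *We have $b_2\le\max(2/P,1/2)\,a_2$. Hence the weights are regular in every round.*

*Proof.* By Lemma 2 we may assume that Player 1 leads, and the weights of round 2 are regular. By Lemma 1(3) we may assume $b>0$ and $V=0$ in round 2. Then $U>0$, so $C\le0$, which says
$$q(RS_J-S_A)+j(RS_Q-S_A)\le a(S_J+S_Q).$$
If $q>0$, then $RS_J-S_A\ge2(1+S_J)$. For $R<6$ this follows from $B_Q\ge0$ and $S_K=1$. For $R\ge6$ it follows from $(R-2)S_J\ge4(1-2a_1/5)\ge2+S_A$. Similarly $j>0$ implies $RS_Q-S_A\ge2(1+S_Q)$. Hence $b\le a/2$. ∎

**Lemma 4.** *If $F_K=1$ and $(P-1)S_K\ge S_A$ in round 3, then $G_3>0$ and $a_3=1$.*

*Proof.* If $G_3=0$, then $c=\gamma=\delta=dS_K=0$. So $B_Q\ge(P-2)S_J+F_J\{(P-1)S_K-S_A\}>0$, and similarly $B_J>0$. Then $q=j=1$ and $C>0$, contradicting $c=0$. ∎

We now give the basic identity. Consider an active round with $F_K=S_K=1$ and $\phi=0$, and put
$$\Sigma=XB_Q+YB_J+(1+F_A-U)C+YS_QU\delta .$$
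Equation (2) can be written as
$$\begin{aligned}
B_Q&=S_J(U-1-F_A)+F_J(V-1-S_A)-F_A-S_A,\\
B_J&=S_Q(U-1-F_A)+F_Q(V-1-S_A)-F_A-S_A-S_QU\delta-F_QV\gamma .
\end{aligned}$$
Multiplying by $X$ and $Y$ and adding gives
$$\Sigma+(1+S_A-V)D+(1+S_A)g=(U-1-F_A)bS_A-(F_A+S_A)(X+Y).\tag7$$
If $F\equiv1$, then $X+Y=D+g$. With $m=2+2S_A$ and any $v\in[0,R]$, the identity becomes
$$\Sigma+(v-V)D+vg=(U-2)bS_A+(v-m)(X+Y).\tag8$$

*Every term on the left of (7) and (8), including each term of $\Sigma$, is nonnegative.* For example, $X>0$ implies $q>0$ and $B_Q\ge0$, while $X<0$ implies $q<1$ and $B_Q\le0$. The other terms are covered by the sign rule and Lemma 1(2).

One consequence is that
$$F\equiv1\ \text{ and }\ m<R\quad\Longrightarrow\quad D\ge0.\tag9$$
Indeed, $D<0$ gives $V=R$ and $q<1$. Then $B_Q=S_J(U-2)+R-m\le0$, so $U<2$, contradicting (8) with $v=m$.

**Lemma 5.** *If $R<4$, Player 3 is the leader.*

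*Proof.* Suppose that Player 2 leads. Lemma 4 applies. In round 3 we have $2z\le RH_2\le RG_2<4$, so $D=\zeta-g<0$. By (9), $m\ge R>3$, so $a_2<1/2<S_A$. Since $z<2$ and $S_J+S_Q=2-2a_2/R$, Lemma 1(4) rules out every call with K or Q. This contradicts $G_3>0$.

Suppose that Player 1 leads, and put $\sigma=b_2+k_2$. Then $\sigma\le H_1/2\le2(R-3)/R<1/2$. This gives $(P-1)(1-k_2)>1$, so Lemma 4 applies. By (4),
$$4>RH_1\ge2R\sigma+z_3(2-\sigma).\tag{10}$$
Hence $z_3<2-\sigma$. Lemma 1(4) now gives $c_3=\gamma_3=0$ and $z_3\ge2-b_1>4/3$. By (4), $H_2\le2(b_3+k_3)\le H_1$.

In round 2 put $N=S_Q\{c+(1-c)\delta\}+d+(1-d)\gamma$. Then (3) gives $G_2\ge(1+S_J)N$, and $B_J\le0$ gives $RN\ge2(R-3)+2q_1+Rj_1$. Therefore
$$RG_2\ge4(R-3)+2q_1(2-j_1)+j_1(6-Rj_1)>RG_1\ge RH_1\ge RH_2 .$$
So $a_2=1$, and Lemma 1(4) gives $R\sigma\ge z_2\ge2-b_1>4/3$. The right side of (10) then exceeds $8/3+2$, a contradiction. ∎

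**For the rest of Sections 3.2 and 3.3, let $R\ge4$.** Lemmas 2 and 3 give $b_1\le a_1/2$ and $b_2\le2a_2/3$. So in every round
$$F_J,F_Q\ge\tfrac12,\qquad S_JS_Q\ge\tfrac13.\tag{11}$$

**Lemma 6.** *In every round $\Gamma,\Delta\le0$, so $\phi_i=0$. Moreover $k_1=k_2=0$ and $a_3=1$, and $k_3=0$ unless $a_1=a_2=1$.*

*Proof.* We need only consider active rounds.

*The bound on $\Gamma$.* Let $\gamma>0$. Then $3Y\ge a$, so $4j\le Y+a\le4Y$. Suppose that $q\ge Y$. Then $X\ge q$, $D>0$ and
$$C\ge q(S_J-S_A)+j(S_Q-S_A)\ge0.$$
In fact $C>0$, because either $S_A<S_J$, or $S_J=1$ and $X>q$. Thus $U=V=0$ and $B_J<0$, a contradiction. So $q<Y$, and $O\le0$ gives $\gamma F_Q<F_A$. In particular $\gamma<1$, so $\Gamma\le0$.

*The bound on $\Delta$.* Suppose that $\phi=0$ and $\Delta>0$ in some round. Then $\delta=1$, and $B_J\ge0$ gives $F_QS_KV(1-\gamma)\ge W_J>0$. Hence $D\le0$, so
$$(1-\gamma)F_QY\le-F_JX\le aF_J<F_K(1-c)Y.$$
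It follows that $F_KU>W_J/S_K$, and also $S_KV\ge W_J/F_Q$. Since $X<0$ we have $B_Q\le0$. Therefore $W_Q>rW_J$, where $r=S_J/S_K+F_J/F_Q$. However,
$$\begin{aligned}
r(F_KS_Q+F_QS_K)&\ge F_JS_K+F_KS_J\,[F_Q+S_Q+F_JS_Q],\\
r(S_K+S_Q)&\ge S_J+S_K\,[F_J+S_JS_Q+F_JS_Q],\\
r(F_K+F_Q)&\ge F_J+F_K\,[F_J+S_J+F_QS_J].
\end{aligned}$$
By (11), each square bracket is at least $\frac12+\frac13+\frac16=1$. So $rW_J\ge W_Q$, a contradiction. Applying this to rounds 3, 2 and 1 in turn proves the first statement.

*Opening with K.* By Lemma 2 the leader has $k=0$, so $k_1=0$. In round 2, Lemma 1(2) and (8) with $v=2$ give
$$2aT\le YS_QU\delta+2g\le S_A\{4a-(R+2)b\}.$$
So either $T=0$ or $T<Z_2$, and hence $k_2=0$. Lemma 4 gives $a_3=1$.

If $\delta>0$ in round 3, then $z>1$, and (7) gives $RF_JS_Q\delta\le2S_A-F_A\zeta\le2S_A+F_A$. Since also $\gamma F_Q\le F_A$, we always have $T\le F_AS_J+(2S_A+F_A)/4$. This is less than $Z_3$ unless $F_A=S_A=0$. ∎

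By (6) and (9), every round with $F\equiv1$ now has $D\ge0$, and so $Rb\ge2a$.

**Lemma 7.** *If $a_2<1$, then $R<6$ and $RH_1\ge4(R-3)$, with strict inequality if $a_1>0$. By Lemma 2(2), it follows that $a_1=0$.*

*Proof.* Write $t=a_1$ and $\beta=Rb_2\ge2a_2$. Quantities without a numerical subscript belong to round 3, where $S_A>0$. By (4), (5) and $G_2\le H_2$,
$$4(R-3)+4t-(R-2)b_1\le RH_2=z+n_F+L.\tag{12}$$

*Step 1: two bounds on $L$.* Identity (7) gives
$$(1+S_A)(g+D^+)+2D^-+(F_A+S_A)\zeta\le(U-1-F_A)zS_A/R.$$
Since $\zeta\ge n_F-2=D+g-b_1$, this implies
$$(1+F_A+2S_A)g\le UzS_A/R+(F_A+S_A)b_1.$$
If $\gamma>0$, then $yF_Q\gamma=g(1+1/Y)$ and $Y\ge S_J\ge\max(S_A,\frac13)$. Hence
$$L\le z+2b_1.\tag{13}$$
If $\zeta\ge0$, we can instead divide the first inequality of this step by $S_A$ and add $zc$. This gives
$$L\le M,\qquad n_F-2+b_1\le\tfrac12M,\qquad\text{where } M=2-\frac{z(2-t)}R-\frac{\zeta(1-t)}{S_A}.\tag{14}$$

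If $\zeta<0$, then $RH_2<7$ by (13). If $\zeta\ge0$, then $L<2$, $n_F<3$ and $z\le2n_F$, so $RH_2<11$. Thus (12) forces $R<6$. Consequently $b_1=2t/R$ and $4t-(R-2)b_1=(R+2)b_1$.

*Step 2: bounds on $\zeta$ and $R$.* Suppose that the claim about $H_1$ fails. Since $RH_1\ge2\beta+z+n_S$, (12) gives
$$L\ge2\beta+n_S-n_F+(R+2)b_1,\tag{15}$$
strictly if $t=0$. Also
$$2\beta+n_S\ge z+(2-z/R)\beta\ge z\ge n_F.\tag{16}$$
So $L>0$, that is, $c+\gamma>0$.

If $\zeta\ge0$, then (14) and (15) give
$$\tfrac32M\ge2\beta+n_S-2+(R+3)b_1.\tag{17}$$
Using (16) and $S_A\le1$, we obtain
$$\tfrac32\{2-z(2-t)/R-\zeta(1-t)\}\ge\zeta+t(2+6/R).$$
This inequality is affine in $t$ and fails at $t=1$, so it holds at $t=0$. As $R<6$, it follows that $\zeta<2/3$. Then (12) and (14) give $4(R-3)\le6+\zeta-2z/R<6$.

Thus $z<8/3$ in all cases, and $R<9/2$ if $\zeta\ge0$.

*Step 3: the case $c=0<\gamma$.* Here $\Delta\le0$ gives $y\le2$, and $\Gamma\ge0$ gives $y(1-S_A/R)\ge2-b_2$. So $\beta\ge2S_A$. Together with $\beta\ge2a_2$, this gives $\beta\ge1$. Now (15) and (16) give $L>4/3$. But $O\le0$ and $RY\ge y$ give $L\le z/2<4/3$.

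*Step 4: the case $c>0$.* Here $C\ge0$, so
$$z-n_S\le R(z-n_S)\le(R-S_A)\zeta+\beta-2S_A\le(R-S_A)\zeta+2\beta-2.$$
Inserting this in (15) and using (13) gives $\zeta\ge0$. Inserting it in (17) gives
$$\tfrac32M\ge2-(R-1-S_A)\zeta+(R+3)b_1.$$
Since $S_A+3(1-t)/(2S_A)\ge\frac52(1-t)$, we conclude that
$$0\le\Big[1-\frac6R+\Big(R-\frac72-\frac3R\Big)\zeta\Big]+t\Big[\frac52\zeta-2+\frac{3z-12}{2R}\Big].$$
Both square brackets are negative when $R<9/2$ and $0\le\zeta<2/3$. This is a contradiction. ∎

Note that this proof of $RH_1\ge4(R-3)$ does not use Condition 3 for Player 1.

For a round with $F\equiv1$ and $a=1$, put
$$h=z(2+c)+y\gamma.$$
Then $h/R$ is what the second responder wins in that round by having checked A. If $S_A>0$, then (8) with $v=m$ gives
$$0\le(2+2/S_A)\,\zeta/z\le(U-2)/R.\tag{18}$$
In particular $U\ge2$ and $\zeta<2/3$. Substituting (18) into $h$ gives
$$h\le6-\frac4R+\zeta\Big(1-\frac2{S_A}-\frac2R\Big)+y\gamma,\qquad\text{with } y\gamma\le\zeta\Big(1+\frac1Y\Big)\text{ if }\gamma>0.\tag{19}$$

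**Lemma 8.** *If $a_1<1$, then $R<11/2$.*

*Proof.* Since $Y\ge S_A$ when $\gamma>0$, (19) gives $h<20/3-16/(3R)$. If $a_2<1$, then $a_1=0$, and (5) gives $4(R-3)\le RH_2=h_3$.

If $a_2=1$, then $4(R-3)\le RH_1=h_2+z(1+o)+n_S$, where unlabelled quantities belong to round 3. There $S_A=0<F_A$, so (7) gives
$$\zeta\le0,\qquad(1+F_A)C^+\le-F_A\zeta,\qquad z+n_S=4-b_2+\zeta+C\le4-b_2.\tag{20}$$
If $o>0$, then $\gamma>0$, and $\Gamma\ge0$ gives $yo\le y-2+j_2$. Hence $o\le j_2/2$ and $zo\le b_2$. So $RH_1\le h_2+4$.

In both cases $4(R-3)<32/3-16/(3R)$, which implies $R<11/2$. ∎

### 3.3 The rounds that follow the leader

By Lemmas 6 and 7, every player after the leader has $a=1$. Her round is of one of three kinds.

#### Case 1: $S_A=0$ and $F_A\in\{0,1\}$

We call such a round *balanced*. Use (7) if $F_A=0$, and (8) with $v=2$ if $F_A=1$. The right side is zero, so every term on the left vanishes. By the sign rule, $\gamma=\delta=0$ and $C=D=B_Q=B_J=0$. With $u=1+F_A$, these equations say that $(X,Y)$ and $(U-u,V-u)$ are annihilated by $\left(\begin{smallmatrix}S_J&S_Q\\F_J&F_Q\end{smallmatrix}\right)$ and by its transpose, respectively. Therefore
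$$\begin{array}{ll}
x=y=1,\quad U=V=u,&\text{if some earlier player has }q\ne j;\\
x+y=2,\quad S_J(U-u)+F_J(V-u)=0,&\text{otherwise.}
\end{array}\tag{21}$$
The matrix is nonsingular in the first line because at most one earlier player has $q\ne j$. Indeed, if $q_1\ne j_1$, then round 2 is balanced and has $q_2=j_2$.

The only further requirements are $\Gamma,\Delta\le0$, and $o=0$ if $F_A=1$.

#### Case 2: the round immediately after a sandbagging leader

Let the leader open A with frequency $t\in(0,1)$, Q with frequency $(t+\epsilon)/R$ and J with frequency $(t-\epsilon)/R$, where $|\epsilon|\le t$. Put $\tau=1-t=S_A$, so that $m=4-2t$. We have $F\equiv1$ and $4\le R<11/2$. Define
$$y^*=\frac{2R-t+\epsilon}{R-\tau}.$$

**Lemma 9.** *In this round $O<0$ and $h\le6-4/R$.*

*Proof.* If $\gamma=0$, use (1) and (19). Let $\gamma>0$. Then $\Gamma\ge0$ gives $y\ge y^*$, so
$$Y\ge1+\frac{2-4t}{R-1+t}.$$
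Also $\Delta\le0$ gives $U\le R/Y$. Hence, by (18),
$$(2+2/\tau)\,\zeta/z\le\min(1,1/Y)-\tfrac4{11}.$$
If $t\le1/5$, then $Y>5/4$ and $\zeta/z>1/9$. This would give $\frac49<\frac45-\frac4{11}$, which is false. For larger $t$ we have the following bounds.

| $t$ | $(\frac15,\frac3{10}]$ | $(\frac3{10},\frac12]$ | $(\frac12,1)$ |
|---|---|---|---|
| $1/Y$ is at most | $6/7$ | $1$ | $2$ |
| $2/\tau$ is at least | $5/2$ | $20/7$ | $4$ |

In each column,
$$\Big\{\min\Big(1,\frac1Y\Big)-\frac4{11}\Big\}\Big(\frac{13}2+\frac1Y\Big)<2+\frac2\tau,\qquad 2+\frac1Y\le\frac2\tau+\frac4{11}.$$
The first inequality gives $RO\le\zeta(R+1+1/Y)-z<0$. The second, with (19), bounds $h$. ∎

So $o=0$, and Conditions 1 and 2 become $U\ge2$ together with
$$\begin{array}{ll}
RC=(R-1)\zeta+\epsilon(x-y)-2\tau\le0,&\text{with equality if }U<R,\\
D=\zeta-\gamma Y\ge0,&\text{with equality if }V>0,\\
y\le y^*,&\text{with equality if }\gamma>0,\\
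UY\le R,&\text{with equality if }\delta>0,\\
B_Q=S_J(U-2)+V-m\le0,&\text{with equality if }x>0,\\
B_J=B_Q-2\epsilon(U-2)/R-S_QU\delta-V\gamma\le0,&\text{with equality if }y>0.
\end{array}\tag{22}$$
Conversely, the proofs of (18) and Lemma 9 apply to any frequencies that satisfy (22), so $o=0$ is then optimal.

The first line of (22) says that $x\le\xi(y)$, where
$$\xi(y)=\frac{2(R-t)-(R-1-\epsilon)y}{R-1+\epsilon}.$$
Put $\hat S=\max(S_J,S_Q)$ and
$$x^*=\xi(y^*)=\frac{(t+\epsilon)(y^*-1)}{R-1+\epsilon},\qquad\gamma^*=\frac{x^*+y^*-2}{y^*-1}.$$

**List A** consists of the following nine entries. Each is admitted exactly where its frequencies lie in $[0,1]$, $U\ge2$ and (22) holds.

In A1–A3, $\gamma=\delta=0$ and $V=m-\hat S(U-2)$. In A2 and A3, $y=0$ if $\epsilon>0$, and $x=0$ if $\epsilon<0$.

- **A1.** $|\epsilon|\ge\tau$, $U=2$, $x=1+\tau/\epsilon$, $y=1-\tau/\epsilon$.
- **A2.** $|\epsilon|=\tau$, $z=2$, and $U$ is free.
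- **A3.** $|\epsilon|<\tau$ and $U=\min(R,2+m/\hat S)$. Here $z=2$ if $V>0$, and $z=2(R-t)/(R-1+|\epsilon|)$ if $U<R$. Otherwise $z$ is free between these values.

In A4–A9, $\epsilon\le0$ and $\delta$ is fixed by $B_J=0$. In A4–A7, $V=m-S_J(U-2)$.

- **A4.** $U=R$, $y=y^*$, $\gamma=2|\epsilon|(R-2)/(RV)$, $x=1-(1-\gamma)Y$.
- **A5.** $(x,y,\gamma)=(x^*,y^*,\gamma^*)$ and $U=2+m\gamma^*/(S_J\gamma^*+2|\epsilon|/R)$.
- **A6.** $y=y^*$, $U=R/Y$ and $(x,\gamma)=(x^*,\gamma^*)$. If $y^*=2$, then $x=\gamma$ is free instead.
- **A7.** $U=2+m/S_J$, $y=\min(y^*,1+R/U)$ and $x=\xi(y)$, except that $x$ is free if $U=R$. Here $\gamma$ is free if $y=y^*$, and zero otherwise.
- **A8.** $x=\gamma=0$, $y=2$, $U=R$, and $V$ is free.
- **A9.** $x=0$, $\epsilon=-t$, $y=y^*$. Either $\delta=0$ or $U=R/Y$, and either $V=0$ or $\gamma=\gamma^*$.

To see that the list is complete, first let $\gamma=\delta=0$. If $U=2$, then $C=D=0$, giving A1. If $U>2$, only the better card bluffs when $\epsilon\ne0$, so $\epsilon(x-y)=|\epsilon|z$. Then $C\le0\le D$ gives A2 or A3.

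Now let $\gamma+\delta>0$. Then $B_J=0\ge B_Q$ forces $\epsilon\le0$, and $y=\min(y^*,1+R/U)$.

- If $x>0$ and $V>0$, then $D=0$ forces $\gamma>0$, since $\delta>0$ needs $y\ge2$. We obtain A4 if $\delta=0$ and $U=R$, A5 if $\delta=0$ and $U<R$, and A6 if $\delta>0$.
- If $x>0$ and $V=0$, we obtain A7.
- If $x=0$ and $U=R$, then $D\ge0$ and $Y\le1$ give A8.
- If $x=0$ and $U<R$, then $0=\xi(y)\ge x^*\ge0$, giving A9.

#### Case 3: round 3 when $0<a_1<1$

Keep $t,\tau,\epsilon$ for Player 1, so that round 2 belongs to List A. In round 3 we have $S_A=0$ and $F_A=\tau$. By (20), $z\le2$, so $B_Q,B_J\le0$. Player 1 is indifferent with A, so $RH_1=4(R-3)$.

**Lemma 10.** *Here $R>9/2$, $V<R$ and $U<RF_J$. Consequently $C,D\ge0$ and $\Delta<0$.*

*Proof.* From $B_Q\le0$ and $F_J\ge(1+\tau)/2$ we get $F_J(V-1)\le1+2\tau<F_J(R-1)$. So $V<R$, $D\ge0$ and $z\ge2-b_1\ge2-2/R$.

Put $s=2-b_2\le2-2/R$. Then $4(R-3)=RH_1\ge2Rb_2+(2-2/R)s$, that is, $s(R-1+1/R)\ge6$. This forces $R>9/2$, and then $s(R-2)>4$.

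If $\delta>0$, then $Y\ge F_J$, and (7) gives $S_QU\delta\le\tau(1-Y)/Y\le\tau j_1/F_J\le b_1$. So in all cases $B_Q+B_J\le0$ gives $s(U-1-\tau)\le2+2\tau$. If $U\ge RF_J\ge R-2t$, this implies $s(R-2-t)\le4-2t$, contradicting $s(R-2)>4$. ∎

Define
$$\kappa=\frac{S_Q}{S_J},\quad\lambda=\frac{(1-\gamma)F_Q}{F_J},\quad\omega=\frac{W_J}{W_Q},\quad\theta=\frac{F_JV}{S_JU+F_JV},\quad\rho=(1-\theta)\kappa+\theta\lambda.$$
Since $UC=VD=0$, we have
$$X=-\rho Y,\quad C=S_J(\kappa-\rho)Y,\quad D=F_J(\lambda-\rho)Y,\quad B_J=\rho(B_Q+W_Q)-W_J.\tag{23}$$

**Lemma 11.** *Here $O<0$ and $x>0$.*

*Proof.* For the first claim we may assume $\gamma>0$. Then $Y>0$ and $B_J=0$, so (23) gives $\omega\le\rho=\min(\kappa,\lambda)$. Now $\omega$ is a weighted mean of $\kappa$ and $\mu=(F_Q+\tau)/(F_J+\tau)$, with positive weights. Hence $\mu\le\omega\le\rho$ and
$$0<F_Q\gamma=F_Q-F_J\lambda\le F_Q-F_J\mu=\tau(\mu-1).$$
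In particular $\epsilon<0$. We show that $R(\mu-1)\le3/2$.

- If $|\epsilon|\le2\tau$, then $|\epsilon|\le2/3$ and $F_J+\tau\ge(1+3\tau)/2\ge3|\epsilon|/2$. So $R(\mu-1)=2|\epsilon|/(F_J+\tau)\le4/3$.
- If $|\epsilon|>2\tau$, the first line of (22) gives $y_2-x_2\le2(y_2-1)\le2\tau/|\epsilon|<1$. So $S_J>2/3$ and $R(\mu-1)\le R(\kappa-1)=(y_2-x_2)/S_J<3/2$.

Thus $1<\mu<4/3$. Using $z=2-(\rho-1)Y$ and $Y\le1/\rho$,
$$\frac{RO}\tau\le(\mu-1)\{(R+1)Y+1\}-z\le\frac{R(\mu-1)-(2-\mu)(1+\rho)}\rho<0,$$
because $(2-\mu)(1+\mu)>14/9$.

So $o=0$, and $\Gamma\le0$ reads $Y\le S_J$. If $x=0$, then $C\ge0$ forces $S_Q=1$. Hence $Y\le S_J\le1-2/R<F_J$, contradicting $D\ge0$. ∎

Therefore $B_Q=0$, and (23) gives **List B**. In each entry $0\le\theta\le1$ and
$$\delta=o=0,\qquad U=(1-\theta)W_Q/S_J,\qquad V=\theta W_Q/F_J,\qquad x=1-\rho(y-1).$$

- **B1.** $y=1$, $\gamma=0$ and $\rho=\omega$.
- **B2.** $0\le y<1$, $\gamma=0$ and $\rho=\max(\kappa,\lambda)\le\omega$. Here $y=0$ unless $\rho=\omega$.
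- **B3.** $1<y\le1+S_J$ and $\rho=\min(\kappa,\lambda)=\omega$. Here $\gamma=0$ unless $y=1+S_J$.

Conversely, suppose that round 2 belongs to List A, round 3 belongs to List B, and $RH_1=4(R-3)$. The estimates in Lemmas 10 and 11 then give $U,V<R$ and $\Delta,O<0$. Together with (23), they show that Conditions 1 and 2 hold in round 3.

**Lemma 12.** *If $0<a_1<1$, then $8-2/R\le RH_1\le10-6/R$. Hence $P_2\le P\le P_4$.*

*Proof.* We have $RH_1=h_2+z+n_S$, so the upper bound follows from Lemma 9, (20) and $b_2\ge2/R$.

Since $C\ge0$ and $z_2\ge2$, we also have $RH_1\ge8-2/R+2c_2+\zeta$, where $\zeta\ge-b_1>-1/2$. This proves the lower bound unless $\zeta<0$ and $U_2>2$. Assume both, and put $w=x_2-y_2$. Then
$$C=\Big(1-\frac{b_2}2\Big)\zeta+\frac{w(x-y)}{2R},\qquad 0\le D+g=\Big(1-\frac tR\Big)\zeta+\frac{\epsilon(x-y)}R.$$
By Lemma 10 and (20), $0\le C\le\tau|\zeta|/(1+\tau)$. Hence $\epsilon w>0$ and
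$$|w|\le2|\epsilon|\,\frac{1-b_2/2+\tau/(1+\tau)}{1-t/R}\le3|\epsilon|\le3t.$$
By (22), $(R-1)\zeta_2+\epsilon w\le2\tau$, so $w^2\le6\tau$. Thus $w^2+2|w|\le6$, and $|w|<5/3$.

Entries A2 and A3 have $|w|\ge2$ when $\epsilon\ne0$, so $\gamma_2+\delta_2>0$. Hence $\epsilon<0$, $y_2\ge\min(2,y^*)$ and $2-|w|=2(2-y_2)+\zeta_2$.

If $y_2\ge2$, then $\frac72(2-|w|)\le2\tau\le2-\frac23|w|$. This gives $|w|\ge30/17$, a contradiction.

If $y_2=y^*<2$, then $(R-1)(2-y_2)\le t+|\epsilon|-2\tau$. Therefore
$$\tfrac52(2-|w|)\le(R-1-|\epsilon|)(2-|w|)\le2-4\tau\le2-\tfrac23w^2,$$
which has no real solution. ∎

### 3.4 The five solutions

**Theorem.** *Let $P>2$. Up to the replies in inactive rounds, the equilibria of the game of Section 2 are exactly the following. In each, $a_3=1$, $k_1=k_2=0$, and the leader's round is given by (6) with $\delta=o=0$. Also $k_3=0$ except in Solution 5. Each solution exists throughout its stated range.*

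**Solution 1** $(\mathbf{2<P\le3})$. *Players 1 and 2 never open.*

**Solution 2** $(\mathbf{3\le P\le P_1})$. *Player 1 never opens and $0<a_2<1$. Round 3 belongs to List A, with*
$$z_3(2+c_3)+y_3\gamma_3=4(P-2).$$

**Solution 3** $(\mathbf{3\le P\le P_2})$. *Player 1 never opens and $a_2=1$. Round 3 is balanced as in Case 1, with $c_3\le2P-6$.*

**Solution 4** $(\mathbf{P_2\le P\le P_4})$. *Here $0<a_1<1$ and $a_2=1$. Round 2 belongs to List A and round 3 to List B, with*
$$z_2(2+c_2)+y_2\gamma_2+x_3(2-j_2)+y_3(2-q_2)=4(P-2).$$

**Solution 5** $(\mathbf{P\ge P_3})$. *Here $a_1=a_2=1$. Rounds 2 and 3 are balanced as in Case 1, with*
$$2c_2+2o_3+2Pk_3\le4(P-4)+\frac2R+R\gamma_1.\tag{24}$$

*Proof.* Lemmas 2 and 4–7 leave only these five patterns of $(a_1,a_2)$. For each pattern, Lemma 2 and Section 3.3 solve Conditions 1 and 2 in the active rounds.

Condition 4 holds in every listed round. For Lists A and B, the estimates in Lemma 6 give $T\le Z$. Elsewhere $T=0$, except that round 1 may have $T=\gamma_1\le2/(P+4)<b_2=Z_1$. In round 3 of Solution 5, $T=Z_3=0$, so any $k_3$ is optimal.

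A player who precedes the leader has $RG\ge4(R-3)$, by (5). Such a player exists only if $R<11/2$. The replies $c=\gamma=\delta=o=0$, $d=(2P-4)/R$ then attain this bound, and give her no gain from opening with K, Q or J. So her round can be inactive exactly when $RH\ge4(R-3)$.

It remains to impose Condition 3 and to prove existence.

*Solution 1.* Here $RH_1=RH_2=4$, so the condition is $R\le4$.

*Solution 2.* The stated equation is $G_2=H_2$. Player 1's condition then follows from the proof of Lemma 7. The bounds $4\le h_3\le6-4/R$ give $3\le P\le P_1$. For existence, take A2 with $t=\epsilon=1/2$ and $c_3=2P-6$.

*Solution 3.* Here $RH_2=4+2c_3$ and $RH_1=8-2/R$. The conditions $RH_2\le4(R-3)\le RH_1$ give the stated inequality and range. For existence, take $q_2=j_2$ and $x_3=y_3=1$, with $c_3=0$ if $P\le7/2$ and $U_3=V_3=2$ otherwise.

*Solution 4.* The stated equation is $G_1=H_1$, and Lemma 12 gives the range. In round 3, $z\le2$, and $yF_Q\gamma\le z/2$ because $O\le0$. Hence $RH_2\le7<4(R-3)\le RG_2$, so $a_2=1$ is optimal.

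For existence, take A2 with $t=\epsilon=1/2$ and $c_2=2P-8+1/R$. On the stated range, $0\le c_2\le1-2/R$ and $V_2=2R^2-11R+6>0$. In round 3,
$$\kappa=1-\frac2R<\omega=1-\frac4{3R}<\lambda=1-\frac1R.$$
So B1 applies, and $RH_1=8-2/R+2c_2=4(R-3)$.

*Solution 5.* Here $RH_1=8-2/R+2c_2+2o_3+2Pk_3$, so (24) is $G_1\ge H_1$. It also implies Player 2's condition, since
$$R(G_2-H_2)=(R-3)(4-b_1)-2c_3-Rk_3(2-b_1)\ge4(R-3)-4-2Pk_3>0.$$
By (21) and $V_2\ge0$, we have $c_2\ge1-2/R-2/P$. With this lower bound, (24) gives $P\ge P_3$. For existence, take $q_i=j_i$ for all $i$, $V_2=0$, $U_3=V_3=1$ and $\gamma_1=o_3=k_3=0$. ∎

### 3.5 Expected profits

Let $E_i$ be Player $i$'s expected profit after a contribution of $P/3$ to the pot, so that $E_1+E_2+E_3=0$. Compare each card's equilibrium payoff with its payoff in an immediate showdown. Q and J gain nothing, and A gains the bets it collects. K loses $P$ whenever someone bluffs in a deal without A, and recovers its positive calling gains. This gives:

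| | $24E_1$ | $24E_2$ |
|---|---|---|
| Solution 1 | $(4-2P)/R$ | $(4-2P)/R$ |
| Solution 3 | $(6+6P-4P^2)/R^2$ | $(2P-8)/R$ |
| Solution 5 | $\gamma_1-(6P+8)/R^2$ | $(2P-4+b_1)/R-(P-2)b_1$ |

**Corollary.** *All equilibria have the same profits $(E_1,E_2,E_3)$ if*
$$P\in(2,3)\cup(P_1,P_2)\cup(P_4,5)\cup(5,P_5).$$
*For every other $P>2$, the equilibrium profits take a continuum of values.*

*Proof.* On the four intervals, the only solutions are 1, 3, 5 and 5 respectively. In Solution 5, (6) fixes $b_1$ unless $P=5$, where $b_1$ ranges over $[\frac13,\frac25]$. Also $\gamma_1>0$ is possible exactly when $2/P\le(P+7)/(6R)$, that is, when $P\ge P_5$. In that case $\gamma_1$ ranges over $[0,2/(P+4)]$. The table therefore settles the four intervals, $P=5$ and $P\ge P_5$. The continuum at $P=3$ was found in [5].

For $3<P\le P_1$ and $P_2\le P\le P_4$, start from the examples of Solutions 2 and 4 in the proof of the theorem. Increase $t$ slightly above $1/2$, keeping $\epsilon=1-t$ and holding $c$ fixed in the round of type A2. Entries A2 and B1 remain valid, and the leader remains indifferent with A. Along these two families, respectively,
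$$24R\frac{dE_1}{dt}=-\frac{2P(P-3)}R,\qquad 24R\frac{dE_2}{dt}=\frac{2(P^2-4P-1)}R.$$
Neither derivative vanishes on the relevant range, since $P_4<2+\sqrt5$. ∎

## 4 Conclusions

Three player Kuhn poker can be solved analytically for all $P>2$ without making J a dead card. Player 1 opens only when Player 2 has stopped sandbagging. No equilibrium produces an overcall with K in actual play. Only Player 3 ever opens with K, and only when both opponents always bet A. Calls with Q do occur, but they never earn a strict profit.

Two thresholds from the smaller games survive: $P_2$ is the value called $P_6$ in [2], and $P_5$ is the value called $P^*$ in [1]. The structure of the solution set is different, however. In [2], at most three distinct solutions coexist away from isolated pot sizes. With J live, the leader can divide her bluffs between Q and J, and this changes what the later players know about the cards. As a result there are whole intervals of pot sizes with a continuum of equilibrium profits. The numerical branch in [3] shows such a range of profits at only four pot sizes, so it is a selection from a larger set.

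We have not studied repeated play. It would be interesting to know which of these equilibria, if any, govern the long term profits in the differential equation model of [2].
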